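# Exact Error-Compensated Pruning from the Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Li's theorem that exact $r$-of-$q$ error-compensated pruning has the matrix-multiplication exponent $\omega$, with a supplied factor or with raw calibration at any nonnegative damping. The reduction rests on one identity: at every step, the unprocessed weights satisfy the normal equations of the damped covariance. When that covariance is diagonally dominant, the identity bounds their movement under every mask. A single one of the same equations then displays an entry of the encoded product. No Cholesky block is evaluated in the reduction, no trajectory is guessed and verified, and one construction serves both input representations. The hard instances have weights bounded by $4$, condition number at most $3/2$, and score gaps at least $6(1+\lambda)$. At width $2qn$ they require at least $n^\omega/2$ operations, even with comparisons and square roots.

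## 1 Introduction

The compensation step of SparseGPT [5] has two descriptions. Algorithmically, it subtracts a multiple of one row of an inverse-Cholesky factor. Geometrically, it keeps the unprocessed weights at a least-squares optimum. The first description suits fast execution. The second suits a lower bound, because it refers only to the covariance, which is a simple function of the input.

Li, Liang, Shi, and Song [8] lowered the cubic cost of the procedure on a $d\times d$ layer to $O(d^{2.53})$. Li [7] then proved that its exponent is exactly the matrix-multiplication exponent $\omega$. A recent preprint [9] gives $\omega\le 9/4$. Nothing below depends on the value of $\omega$.

The delicate part of Li's proof is the reduction with positive damping. Damping couples the coordinates that carry the input matrix. Li computes the resulting factor in block form, finds a cancellation along a conjectured trajectory, and shows by induction that the selector follows that trajectory. We replace these three steps by the normal equations.

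**Notation.** Matrices are real, indices begin at zero, and $[a,b)=\{a,\dots,b-1\}$. We write $A_{L,R}$ for a submatrix, with a colon standing for all rows or all columns. The entrywise product is $\odot$. The norms $\|A\|_2$, $\|A\|_F$, and $\|A\|_{\max}$ are the spectral, Frobenius, and largest-entry norms. The norm $\|A\|_1$ is the largest absolute column sum; it is submultiplicative and bounds the modulus of every eigenvalue. For a positive definite matrix $H\succ0$, the ratio of its extreme eigenvalues is $\kappa_2(H)$.

### 1.1 The problem and the main result

**Definition 1.1 (Exact structured pruning).** Let $1\le r<q$ be fixed, with $q\mid d$. The data are weights $W\in\mathbb R^{m\times d}$ and an upper-triangular $U\in\mathbb R^{d\times d}$ with positive diagonal. Divide the columns into consecutive *groups* of size $q$. Starting from $V^{(0)}=W$, do the following for $j=0,\dots,d-1$.

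1. *Select.* If column $j$ begins a group, give each position $(i,k)$ of that group the score $(V^{(j)}_{ik})^2/U_{kk}^2$. In each row, the $r$ lowest-scoring positions are *removed* ($M_{ik}=0$) and the others are *retained* ($M_{ik}=1$). A fixed deterministic rule breaks ties.

2. *Compensate.* Set
$$
Q_{:,j}=M_{:,j}\odot V^{(j)}_{:,j},\qquad
E_{:,j}=\frac{V^{(j)}_{:,j}-Q_{:,j}}{U_{jj}},\qquad
V^{(j+1)}=V^{(j)}-E_{:,j}U_{j,:}.
$$

The task is to compute $Q$ exactly.

This is the procedure of [7, Definition 1.1], with outputs stored in place. Step $j$ turns column $j$ into $Q_{:,j}$, and later steps leave that column alone. Different rows never interact. Summing the updates gives the *displacement*
$$
D^{(j)}:=W-V^{(j)}=\sum_{u<j}E_{:,u}U_{u,:}. \tag{1}
$$

The *supplied-factor* problem receives $(W,U)$. The *raw-calibration* problem, with damping $\lambda\ge0$, receives $W$ and $X\in\mathbb R^{d\times h}$. Its factor is the unique upper-triangular $U$ with positive diagonal such that
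$$
U^\top U=H^{-1},\qquad H=XX^\top+\lambda I\succ0. \tag{2}
$$
Any work spent finding $U$ is charged.

For example, let $r=1$, $q=2$, and
$$
W=(a,\ 4),\qquad X=\begin{pmatrix}1&-b\\0&1\end{pmatrix}.
$$
Then $U_{01}/U_{00}=b/(1+\lambda)$. For small $a,b$, the first weight is removed and $Q=(0,\ 4-ab/(1+\lambda))$. Our reduction is this example with matrices in place of $a$ and $b$.

We use the nonuniform model of [7]. For each input size, an algorithm is a finite computation tree. A node applies $+,-,\times,\div$, a nonnegative square root, or a comparison to inputs, real constants, or earlier results. A leaf names the outputs among these values. The tree need only be defined and correct on valid inputs, and its cost is the largest number of operations on such an input.

The *infimal exponent* of a problem is the infimum of all $\theta$ for which cost $O(d^\theta)$ is achievable. The number $\omega\ge2$ is the corresponding infimum for square matrix multiplication by real arithmetic circuits.

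**Theorem 1.2 (Li [7, Theorem 1.2]).** *Let $1\le r<q$ and $\lambda\ge0$ be fixed, and let $d$ range over multiples of $q$.*

*(i) Raw-calibration pruning with $W\in\mathbb R^{d\times d}$ and $h=O(d)$ has cost $O_\varepsilon(d^{\omega+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) Any $A,B\in\mathbb R^{n\times n}$ can be converted in $O(n^2)$ operations into square $W,X$ of order $d=2qn$ whose pruning output yields $AB$ in $O(n^2)$ further operations. These inputs obey*
$$
\|W\|_{\max}\le4,\qquad \kappa_2(XX^\top+\lambda I)\le\frac{81}{49}<2. \tag{3}
$$
*In each selection, every retained score exceeds every removed score by at least $225(1+\lambda)/64$.*

*(iii) The problem in (i) has infimal exponent $\omega$, with or without the promise (3).*

*The square supplied-factor problem also has infimal exponent $\omega$, even when restricted to $U=I+T$ with $T^2=0$ and $\|T\|_2\le1/8$.*

The proof below improves the constants $81/49$, $225/64$, and $1/8$ to $3/2$, $6$, and $1/15$. It also gives the lower bound $n^\omega/2$ at every width $2qn$ with $n\ge2$.

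### 1.2 Why the shorter proof works

For the upper bound, cut the weight matrix into four quadrants. The rows are independent, and the left half affects the right half through one matrix product. This gives a single recurrence on square instances.

For the reduction, observe that $UH=U^{-\top}$ is lower triangular. By (1), $D^{(j)}H$ therefore vanishes on all unprocessed columns. These are the normal equations. If $H$ is diagonally dominant, they express each unprocessed displacement as a small combination of the displacements in its row, so no unprocessed weight can move far. The bound holds for all masks and is thus available before we know what the selector does.

We now place $A$ in positions that must be removed, and $-B$ in an off-diagonal block of $H$. The normal equation at a retained position reads
$$
(1+\lambda)\cdot\text{displacement}=(AB)_{i\ell}.
$$
Thus the same identity forces the mask and decodes the product. Lemma 3.1 and Theorem 3.2 below take the place of Proposition 4.1, Lemmas 4.2 and 4.3, and Theorem 4.4 of [7].

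For the exponent, the encoding is affine on an open set, so it contributes nothing to second derivatives. One chain-rule formula converts a pruning algorithm into a bilinear multiplication algorithm. There is no encoding overhead to absorb, which removes the separate quadratic lower bound used in [7, Section 6].

### 1.3 Relation to earlier work

The theorem is Li's, and [7] contains the only earlier proof we know. From that paper we keep the source and target coordinates, the calibration $X=I-T$ with $T^2=0$, and the use of fixed small and large weights to steer the selector. We also keep the idea of taking a mixed second-order term along one open computation path.

The least-squares meaning of compensation goes back to Hassibi and Stork [6] and underlies the design of SparseGPT [5]. For the related quantization procedure, it is explicit in Chee et al. [4] and in Zhang et al. [14, Section 3.1]. Bounding the solution of a diagonally dominant system through its largest entry is also classical; see Varah [13]. Our contribution is to combine these two facts into a reduction that needs no description of the factor.

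The halving recursion appears in [7] and, for quantization, in Birnick and Saab [1]. Our version is shorter than Li's mainly because Theorem 1.2 has equal groups and independent rows. Recursive factorization is classical [3]. The passage from second-order terms to bilinear algorithms, and from those to $\omega$, is due to Strassen [11, 12]; see [2] for an exposition and [10] for an extension to exponential and logarithmic gates. Each of these steps is proved below in the form we need.

## 2 A square recursion preserves the output

Fix $\varepsilon>0$ and put $\tau=\omega+\varepsilon>2$. Square products of order $d$ cost $O(d^\tau)$.

**Proposition 2.1 (Fast execution).** *Given square $W$ and $U$, the matrices $Q,E,M$ can be computed in $O(d^\tau)$ operations.*

*Proof.* Pad $W$ with zero rows and columns, and $U$ with an identity block, until $d/q$ is a power of two. This at most doubles $d$. The original outputs are unchanged, since rows are independent and no column affects an earlier one.

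If $d=q$, follow the definition at constant cost. Otherwise split the columns into halves $L,R$, each a union of groups. On $L$, the first $d/2$ steps are a run on $(W_{:,L},U_{L,L})$. By (1), the remaining steps are a run on
$$
\bigl(W_{:,R}-E_{:,L}U_{L,R},\ U_{R,R}\bigr).
$$
Each run splits by rows into two square instances of order $d/2$, with the original labels kept for tie-breaking. The product $E_{:,L}U_{L,R}$ consists of two square products. Hence the cost satisfies
$$
f(d)\le4f(d/2)+O(d^\tau).
$$
Since $4<2^\tau$, we obtain $f(d)=O(d^\tau)$. $\square$

## 3 Matrix products inside the normal equations

### 3.1 A displacement bound for every mask

**Lemma 3.1 (Small displacement).** *Let $H=cI-N$, where $c>0$, $N$ is symmetric, and $\|N\|_1\le c/5$. Let $U$ be the factor with $U^\top U=H^{-1}$, and suppose $\|W\|_{\max}\le4$.*

*(a) The eigenvalues of $H$ and the numbers $U_{kk}^{-2}$ lie in $[4c/5,\,6c/5]$.*

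*(b) Whichever masks are used, for every row $i$ and all $j\le k$,*
$$
c\,D^{(j)}_{ik}=D^{(j)}_{i,:}N_{:,k}
\qquad\text{and}\qquad
|D^{(j)}_{ik}|\le\frac45. \tag{4}
$$

*Proof.* (a) The eigenvalues of $N$ lie in $[-c/5,c/5]$, which gives the claim for $H$. In particular, $H\succ0$ and $U$ exists. Since $U$ is triangular, $U_{kk}$ is an eigenvalue of $U$. A corresponding real unit eigenvector $x$ gives $U_{kk}^2=\|Ux\|_2^2=x^\top H^{-1}x$. This lies between the extreme eigenvalues of $H^{-1}$.

(b) The matrix $UH=U^{-\top}$ is lower triangular, so $U_{u,:}H_{:,k}=0$ for $u<k$. By (1), $D^{(j)}H_{:,k}=0$ for $j\le k$. This is the identity in (4).

Let $\mu=\max_{0\le j\le d}\|D^{(j)}\|_{\max}$. The identity gives $|D^{(j)}_{ik}|\le\mu/5$ whenever $j\le k$. For $j>k$, the entry $D^{(j)}_{ik}$ equals $W_{ik}$ if the position was removed, and $D^{(k)}_{ik}$ if it was retained. Therefore
$$
\mu\le\max\{4,\ \mu/5\}.
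$$
It follows that $\mu\le4$, and hence $|D^{(j)}_{ik}|\le4/5$ for $j\le k$. $\square$

### 3.2 One construction for every damping

Assume first that
$$
\|A\|_{\max},\ \|B\|_{\max}\le\frac1{15n}. \tag{5}
$$
Let $d=2qn$. For $k\in[0,n)$, define the *source* $s_k=qk$ and the *target* $t_k=q(n+k)+q-1$. The sources begin the first $n$ groups, and the targets end the last $n$ groups.

Start with the $d\times d$ matrix in which every group of every row is
$$
(\underbrace{0,\dots,0}_{r},\ \underbrace{4,\dots,4}_{q-r}).
$$
Since $1\le r<q$, the sources hold $0$ and the targets hold $4$. Obtain $W$ by overwriting $n^2$ source entries, and define the calibration, as follows:
$$
W_{i,s_k}=A_{ik},\qquad T_{s_k,t_\ell}=B_{k\ell}\qquad(i,k,\ell\in[0,n)),\qquad X=I-T. \tag{6}
$$
All other entries of the $d\times d$ matrix $T$ are zero.

**Theorem 3.2 (Reduction).** *Let $\lambda\ge0$ and $c=1+\lambda$. Under (5), the instance (6) has $\|W\|_{\max}\le4$, $\kappa_2(H)\le3/2$, and score gaps at least $6c$. Its output satisfies*
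$$
Q_{i,t_\ell}=4-\frac{(AB)_{i\ell}}{c}\qquad(i,\ell\in[0,n)). \tag{7}
$$
*When $\lambda=0$, its factor is $U=I+T$, with $T^2=0$ and $\|T\|_2\le1/15$.*

*Proof.* The weight bound is immediate. Expanding $XX^\top$ gives
$$
H=cI-N,\qquad N=T+T^\top-TT^\top.
$$
By (5), both $\|T\|_1$ and $\|T^\top\|_1$ are at most $1/15$, so $\|N\|_1\le1/5\le c/5$. Lemma 3.1 applies and gives $\kappa_2(H)\le3/2$.

When a group is scored, all its columns are unprocessed, so each entry is within $4/5$ of its initial value. In each row, the first $r$ entries thus have magnitude at most $1$, and the others have magnitude at least $3$. By Lemma 3.1(a), their scores are respectively at most $6c/5$ and at least $36c/5$. The gap is at least $6c$, every source is removed, and every target is retained.

Fix a target $t=t_\ell$ and a row $i<n$. Row $t$ of $T$ is zero, so $N_{:,t}=T_{:,t}$. Every source is zeroed before step $t$, so $D^{(t)}_{i,s_k}=A_{ik}$. The target is retained, so $D^{(t)}_{it}=4-Q_{it}$. The identity in (4), at step $t$ and column $t$, now reads
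$$
c\,(4-Q_{it})=\sum_{k<n}A_{ik}B_{k\ell},
$$
which is (7).

Finally, all sources precede all targets, so $T$ is strictly upper triangular and $T^2=0$. Thus $X^{-1}=I+T$, and this is the factor in (2) when $\lambda=0$. Also $\|T\|_2\le\|B\|_F\le1/15$. $\square$

## 4 Comparisons, square roots, and bilinear algorithms

The exponent $\omega$ is defined by arithmetic circuits, whereas a pruning algorithm may branch and take roots. Differentiation removes both.

**Lemma 4.1 (Differentiating a computation).** *Let $n\ge2$, and let $\Omega$ be a nonempty open set of pairs $(A,B)$ of $n\times n$ matrices. Consider a computation tree whose inputs are affine functions of $(A,B)$. Suppose that on $\Omega$ it uses at most $F$ operations and outputs all the numbers $\alpha+\beta(AB)_{i\ell}$, where $\alpha$ and $\beta\ne0$ are constants. Then $F\ge n^\omega/2$.*

*Proof.* A continuous function on a nonempty open set either vanishes identically or has a constant nonzero sign on a nonempty open subset. Descend from the root, shrinking $\Omega$ in this way for each compared difference and each radicand. Treat the root of an identically zero radicand as the constant $0$. After at most $F$ steps, all of $\Omega$ follows one path. Divisors on this path are nonzero, and the remaining radicands are positive. Each value on it is therefore an input, a constant, or a smooth function $z=g(x,y)$ of at most two earlier values.

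Fix $(A_0,B_0)\in\Omega$. For arbitrary $A,B$, evaluate the path at $(A_0+aA,\ B_0+bB)$ for small scalars $a,b$. Let the subscripts $a,b$ denote derivatives at $a=b=0$. For every value $z$, the derivative $z_a$ is a linear form in $A$, and $z_b$ is a linear form in $B$. Inputs and constants have $z_{ab}=0$. For $z=g(x,y)$, the chain rule gives
$$
z_{ab}=g_x\,x_{ab}+g_y\,y_{ab}
+x_a\,(g_{xx}x_b+g_{xy}y_b)
+y_a\,(g_{xy}x_b+g_{yy}y_b).
$$
The derivatives of $g$ are taken at the base point, so they do not depend on $A,B$. Each operation thus introduces at most two products of the form
$$
(\text{linear form in }A)\cdot(\text{linear form in }B).
$$
By induction, every $z_{ab}$ is a linear combination of one list of $\rho\le2F$ such products. At the outputs, $z_{ab}=\beta(AB)_{i\ell}$. Hence these $\rho$ products span all entries of $AB$. The entries are linearly independent, so $\rho\ge n^2$.

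It remains to apply Strassen's recursion. The resulting formulas for $AB$ hold coefficient by coefficient, with entries of $A$ always on the left. They therefore remain valid when the entries are square blocks. For fixed $n$, they multiply matrices of order $n^p$ at cost
$$
f(p)\le\rho f(p-1)+O(n^{2p}),\qquad\text{so}\qquad f(p)=O(p\rho^p).
$$
Padding other orders to a power of $n$ gives $\omega\le\log_n\rho$. Thus $n^\omega\le\rho\le2F$. $\square$

*Proof of Theorem 1.2.* Appendix A computes $U$ from $X$ in $O(d^{\omega+\varepsilon})$ operations. Proposition 2.1 then proves (i), as well as the supplied-factor upper bound.

For (ii), put $\sigma=15n\max\{1,\|A\|_{\max},\|B\|_{\max}\}$ and apply Theorem 3.2 to $A/\sigma$ and $B/\sigma$. The product is recovered as
$$
(AB)_{i\ell}=(1+\lambda)\,\sigma^2\,(4-Q_{i,t_\ell}).
$$
Finding $\sigma$, writing $W$ and $X$, and decoding each take $O(n^2)$ operations. The promises hold because $3/2<81/49$ and $6>225/64$.

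For (iii), let $\Omega$ be the interior of the cube (5). On $\Omega$, the inputs $W,X$ in (6) are affine in $(A,B)$ and satisfy all the promises of (ii). By (7) and Lemma 4.1, any algorithm correct on these inputs costs at least $n^\omega/2$ at width $2qn$, for every $n\ge2$. No exponent below $\omega$ is possible, and (i) gives equality.

For a supplied factor, apply the same argument to $(W,I+T)$. This pair is also affine in $(A,B)$, and its output is (7) with $c=1$. Theorem 3.2 gives $T^2=0$ and $\|T\|_2\le1/15<1/8$. $\square$

## 5 The role of the mask

The mask determines the corrected weights, and the corrected weights determine the next mask. This circular dependence is the reason for the trajectory induction in [7]. Lemma 3.1 avoids it by using only one property of a decision: a processed weight is either frozen or set to zero. The lemma therefore holds equally for selectors that compare scores within columns or across blocks.

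The lemma does depend on the inverse-Cholesky factor, through the triangularity of $UH$. It says nothing about the variant that updates with $H^{-1}$ directly. We have also not reproved the further results of [7] on general causal policies, other selectors, and rectangular layers, none of which is needed for Theorem 1.2. As in that paper, the bounds concern exact nonuniform real computation of the numerical output.

## References

[1] Johann Birnick and Rayan Saab. FastKron: Efficient quantization with Kronecker-factored Hessians, 2026. arXiv:2608.06291.

[2] Markus Bläser. Fast matrix multiplication. *Theory of Computing Library, Graduate Surveys*, 5:1–60, 2013.

[3] James R. Bunch and John E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28(125):231–236, 1974.

[4] Jerry Chee, Yaohui Cai, Volodymyr Kuleshov, and Christopher De Sa. QuIP: 2-bit quantization of large language models with guarantees, 2023. arXiv:2307.13304.

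[5] Elias Frantar and Dan Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. In *International Conference on Machine Learning*, pages 10323–10337, 2023.

[6] Babak Hassibi and David G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. In *Advances in Neural Information Processing Systems 5*, 1992.

[7] Xiaoyu Li. Exact error-compensated pruning in matrix multiplication time. Manuscript, 14 September 2026.

[8] Xiaoyu Li, Yingyu Liang, Zhenmei Shi, and Zhao Song. A tighter complexity analysis of SparseGPT, 2024. arXiv:2408.12151.

[9] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026. github.com/openai/math.

[10] Barna Saha, Yinzhan Xu, Christopher Ye, and Hantao Yu. On the computational hardness of transformers, 2026. arXiv:2603.11332.

[11] Volker Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13:354–356, 1969.

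[12] Volker Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.

[13] James M. Varah. A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 11:3–5, 1975.

[14] Haoyu Zhang, Shihao Zhang, Ian Colbert, and Rayan Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos, 2025. arXiv:2508.04853.

## A Preprocessing in one recursion

Let $\tau=\omega+\varepsilon$. For $h=O(d)$, forming $H$ takes a bounded number of square products. Pad $H$ with an identity block so that its order is a power of two; this pads $U$ in the same way. Condition (2) is equivalent to $UHU^\top=I$, which we solve directly by block elimination.

At order one, $U=1/\sqrt H$. Otherwise split the indices into halves $L,R$. Recursively find the factor $U_2$ of $H_{R,R}$, so that $U_2^\top U_2=H_{R,R}^{-1}$, and set
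$$
G=H_{L,R}\,U_2^\top U_2,\qquad K=H_{L,L}-GH_{R,L},\qquad
P=\begin{pmatrix}I&-G\\0&I\end{pmatrix}.
$$
Block multiplication gives $PHP^\top=\operatorname{diag}(K,H_{R,R})$, so $K\succ0$. Recursively find the factor $U_1$ of $K$. Then
$$
U=\operatorname{diag}(U_1,U_2)\,P
$$
is upper triangular, has positive diagonal, and satisfies $UHU^\top=I$. The cost obeys $f(d)\le2f(d/2)+O(d^\tau)$, and is therefore $O(d^\tau)$.
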